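# Annealing with a Gaussian Well Satisfies Cheeger's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze annealing for the normalized cut of a connected weighted graph. The objective is a Dirichlet energy plus a double well, divided by a variance. When the well is the square of the Gaussian isoperimetric function, its local minima obey an exact monotonicity formula. Consequently, slow annealing from a suitably clipped second eigenvector ends at a normalized cut $O(\sqrt{\lambda_2})$. This holds whichever local minima are visited, provided that re-optimization never increases the objective. Among wells with a concave square root, only multiples of this well give such a guarantee for all runs, including runs that jump. The Shannon entropy gives $O(\lambda_2^{1/3})$. An $N$-class version loses only a square root relative to any initial family of disjointly supported functions. In contrast, continuous ascent on the objective of Gedeon, Parker, Campion and Aldworth can miss the optimum by an unbounded factor.

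*Key words:* Clustering, annealing, normalized cut, Cheeger's inequality.

## 1 Introduction

The normalized cut [2,3] of a partition of the vertex set $Y$ of a weighted graph is

$$Ncut(A_1,\dots,A_N)=\frac1N\sum_{i=1}^N\frac{links(A_i,Y\setminus A_i)}{degree(A_i)}.$$

Spectral methods relax its minimization to an eigenvalue problem and then round. They come with guarantees. By Cheeger's inequality [4], the best threshold of the second eigenvector has normalized cut $O(\sqrt{\lambda_2})$. Refinements use higher eigenvalues [5] and treat more classes [6,7].

Annealing [8] instead deforms an easy problem into the hard one and follows a local optimum. Gedeon, Parker, Campion and Aldworth [1] connected the two approaches. The first phase transition of their objective gives the second eigenvector, and its global optimum at zero temperature is the optimal normalized cut. Their algorithm, however, follows *local* optima, and the quality of its output was left undetermined.

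The same difficulty arises for Ginzburg–Landau methods on graphs [9], whose $\Gamma$-convergence theory [10] concerns global minimizers. Guarantees for graduated optimization [11] assume a favorable landscape. Those for nonlinear eigenvector methods [12] come from starting at a cut that has already been rounded. We know of no worst-case guarantee, on arbitrary graphs, for tracking local optima from the spectral solution down to a cut.

In this paper we prove such a guarantee. For soft assignments $q:Y\to[0,1]$ we minimize

$$J_t(q)=\frac{\mathcal E(q)+t\,\mathbb E\,W(q)}{\operatorname{Var}q},$$

where $\mathcal E$ is the Dirichlet energy and the well $W$ vanishes at $0$ and $1$. At $t=0$ this is the spectral relaxation. On hard assignments it is twice the normalized cut. The ***forward*** problem is to find what a given well guarantees. Let $U$ be the Gaussian isoperimetric function and take $W=U^2$. We show that at every local minimum, on every graph, the well term is at most the Dirichlet term. Hence $J_t/\sqrt t$ cannot increase along a branch of local minima. This yields Cheeger's bound for the following algorithm.

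1. **Input:** a connected weighted graph with $\lambda_2<1$, and its second eigenvector $v$.
2. **Output:** a bipartition with $Ncut\le 384\sqrt{\lambda_2}$.
3. **Algorithm:**
   - Set $t=\lambda_2$. Start from the best state of the form $\pm v/s-1$, $s>0$, clipped to $[0,1]$.
   - Descend by any method to a local minimum of $J_t$, increase $t$ slightly, and repeat until $t=1$. About $\ln^2(1/\lambda_2)$ values of $t$ suffice.
   - Assign each vertex to its more probable class.

The ***inverse*** problem is to find all wells with this guarantee. We prove that every other well with a concave square root admits runs that lose a power of $\lambda_2$. This covers the Shannon entropy, the Gini index and the quartic Ginzburg–Landau well. These runs jump between local minima.

We do not improve the bounds of the best rounding methods. What is new is that local optimality alone enforces Cheeger's bound, and that this singles out one well.

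The identity $UU''=-1$, which drives the proof, is central to the work of Bobkov [13] and of Bakry and Ledoux [14]. Eldan and Naor [15] use $U$ as the diffusion coefficient of a randomized rounding. Our main inequality runs in the opposite direction to Modica's gradient bound [16]. Our uniqueness theorem is an analogue of the uniqueness of the Gaussian kernel in scale-space filtering [17].

Section 2 sets up the annealing problem. Sections 3 and 4 treat the forward and the inverse problem, and Section 4.1 examines the objective of [1]. Section 5 covers $N$ classes. The longer computations are in the Appendix.

## 2 Preliminaries

### 2.1 Approximate normalized cut

Let $w_{xy}\ge0$ be the symmetric weights of a connected graph on $Y$, with loops allowed. Scale them so that the degrees $p(x)=\sum_y w_{xy}$ sum to one. Expectations and variances are taken with respect to $p$. Put

$$\mathcal E(f)=\sum_{\{x,y\}}w_{xy}\,(f(x)-f(y))^2 ,$$

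so that $\mathcal E(f)\le2\,\mathbb Ef^2$. The eigenvalues of $\mathcal E$ relative to $\mathbb Ef^2$ are $0=\lambda_1<\lambda_2\le\cdots$. For a nonempty proper subset $A$,

$$\mathcal E(1_A)/\operatorname{Var}1_A=2\,Ncut(A,Y\setminus A).$$

If $v$ is a second eigenvector, its positive and negative parts satisfy

$$\mathcal E(v_\pm)\le\lambda_2\,\mathbb Ev_\pm^2. \tag{1}$$

Indeed, $\mathcal E(v_+)\le\mathcal E(v,v_+)=\lambda_2\mathbb Ev_+^2$, and likewise for $v_-$.

### 2.2 The annealing problem

A *well* is a continuous function $W$ on $[0,1]$ that vanishes at $0$ and $1$, is positive and $C^2$ on $(0,1)$, and has a concave square root. One example is the entropy

$$h(a)=-a\ln a-(1-a)\ln(1-a).$$

Another is the *Gaussian well* $U^2$, where $U=\Phi'\circ\Phi^{-1}$ and $\Phi$ is the standard normal distribution function. Differentiation gives $U'=-\Phi^{-1}$ and $UU''=-1$. Moreover,

$$\tfrac12\min(a,1-a)^2\le U(a)^2\le2a^2\ln(1/a). \tag{2}$$

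The lower bound follows from concavity, and it also holds for $h$. For the upper bound, note that $b=U(a)/a$ is the mean of a standard normal variable conditioned on its upper tail of probability $a$. Jensen's inequality gives $e^{b^2}\le e^{b^2/2}/a$.

A *demand form* is a quadratic form

$$D(q)=\sum_{\{x,y\}}d_{xy}(q(x)-q(y))^2+\sum_xd_x\,q(x)^2$$

with nonnegative coefficients. Both $\operatorname{Var}q$ and $\mathbb Eq^2$ are of this type. For $q\in[0,1]^Y$ with $D(q)>0$ we set

$$J_t(q)=\frac{\mathcal E(q)+t\,\mathbb EW(q)}{D(q)}. \tag{3}$$

The parameter $t$ increases as the system cools. The *share* of $q$ is the fraction of the numerator contributed by $t\,\mathbb EW(q)$.

A state $q$ is *stable* if, in the coordinates with $0<q(y)<1$, the gradient of $J_t$ vanishes and its Hessian is positive semidefinite. Every local minimizer is stable.

A *schedule* is a sequence $0<t_0<\dots<t_m=1$. Write $t_{j+1}=(1+\eta_j)t_j$. The schedule is *slow* if $\sum_j\eta_j^2\le1$. A constant $\eta_j$ gives slow schedules with $O((1+\ln(1/t_0))^2)$ steps.

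A *run* is a sequence of states $q_j$, each stable for $J_{t_j}$, such that

$$J_{t_{j+1}}(q_{j+1})\le J_{t_{j+1}}(q_j). \tag{4}$$

Nothing else is assumed about the choice of $q_{j+1}$. We write $J^{(j)}=J_{t_j}(q_j)$.

Suppose $W$ is $U^2$ or $h$, and $D$ is $\operatorname{Var}q$ or $\mathbb Eq^2$. Then $J_t\to\infty$ as $D\to0$ for each $t>0$. Sublevel sets are therefore compact, and a run can always be continued.

When $D=\operatorname{Var}$, the *output* of a run is the partition into $\{q_m>1/2\}$ and its complement. If one of these is empty, the output is an arbitrary bipartition.

## 3 The forward problem

Our first theorem is the monotonicity formula.

**Theorem 1** *Let $W=U^2$ and let $D$ be any demand form. Every stable state of $J_t$ satisfies*

$$t\,\mathbb EU(q)^2\le\mathcal E(q). \tag{5}$$

*Hence $J_t/\sqrt t$ is nonincreasing along every differentiable branch of stable states. Along every run with a slow schedule,*

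$$J^{(j)}/\sqrt{t_j}\le\tfrac32\,J^{(i)}/\sqrt{t_i}\qquad(i\le j).$$

The theorem comes from a family of inequalities for stable states, proved in the Appendix. The graph does not appear in their hypotheses.

**Proposition 2** *Let $W$ be a well and let $q$ be stable for $J_t$. Let $\varphi\in C[0,1]\cap C^1(0,1)$ satisfy $\varphi(0)=\varphi(1)=0$ and $\kappa=\int_0^1\varphi'^2<\infty$. Define*

$$g(a)=\int_0^a\varphi'^2-\kappa a,\qquad K=\kappa W+\tfrac12gW'-\tfrac12\varphi^2W''\ \text{ on }(0,1),$$

*and $K(0)=K(1)=0$. Suppose that $\varphi'$ has variance at most $\Lambda$ under the uniform distribution on each subinterval of $[0,1]$. Then*

$$t\,\mathbb EK(q)\le\Lambda\,J_t(q)\,D(q). \tag{6}$$

*If all $d_{xy}$ vanish, the variance bound is needed only on the intervals $[0,a]$.*

**Proof of Theorem 1.** Take $\varphi=U$. The variance of $U'$ on a subinterval equals the variance of a standard normal variable conditioned on an interval $[\alpha,\beta]$. If $c$ is its mean, integration by parts shows that this variance is

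$$1-\frac{(\beta-c)\Phi'(\beta)+(c-\alpha)\Phi'(\alpha)}{\Phi(\beta)-\Phi(\alpha)}\le1 .$$

So we may take $\Lambda=1$, and also $\kappa=1$. Since $(UU')'=U'^2-1$, we have $g=UU'$. Therefore

$$K=U^2+U^2U'^2-U^2(U'^2-1)=2U^2 .$$

Now (6) reads $2t\,\mathbb EU^2\le\mathcal E+t\,\mathbb EU^2$, which is (5). In other words, every stable state has share at most $1/2$.

Along a differentiable branch, $d\ln J_t/d\ln t$ equals the share. This proves the second assertion.

For the third, suppose that all stable states have share at most $\sigma\le2/3$. Then (4) gives $J^{(j+1)}\le(1+\sigma\eta_j)J^{(j)}$. Also

$$\ln(1+\sigma\eta)\le\sigma\eta\le\sigma\ln(1+\eta)+\sigma\eta^2/2 .$$

Summing over a slow schedule, we obtain

$$J^{(j)}\le e^{\sigma/2}(t_j/t_i)^\sigma J^{(i)}\le\tfrac32\,(t_j/t_i)^\sigma J^{(i)}. \tag{7}$$

Take $\sigma=1/2$. □

At $t=1$ the objective controls the cut itself.

**Lemma 3** *Let $W$ be $U^2$ or $h$, and let $D$ be $\operatorname{Var}q$ or $\mathbb Eq^2$. If $J_1(q)\le1/8$, then $\chi=1_{\{q>1/2\}}$ satisfies $D(\chi)>0$ and $\mathcal E(\chi)/D(\chi)\le32J_1(q)$.*

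**Proof.** By (2), $\mathbb E(q-\chi)^2\le2\,\mathbb EW(q)\le2J_1(q)D(q)\le D(q)/4$. The seminorm $\sqrt D$ is dominated by the $L^2$ norm, so $D(\chi)\ge D(q)/4$. Finally,

$$\mathcal E(\chi)\le2\mathcal E(q)+4\,\mathbb E(q-\chi)^2\le8J_1(q)D(q).\qquad\square$$

**Theorem 4** *Let $D=\operatorname{Var}$. The output of every run with a slow schedule satisfies*

$$Ncut\le24\,J^{(0)}/t_0^{1/2}\quad\text{if }W=U^2,\qquad Ncut\le24\,J^{(0)}/t_0^{2/3}\quad\text{if }W=h .$$

*Suppose that $t_0=\lambda_2<1$, and that $J^{(0)}$ is at most the value of $J_{t_0}$ at each nonconstant state obtained by clipping $\pm v/s-1$, $s>0$, to $[0,1]$. Then*

$$Ncut\le384\,\lambda_2^{1/2}\quad\text{if }W=U^2,\qquad Ncut\le384\,\lambda_2^{1/3}\quad\text{if }W=h .$$

**Proof.** If $J^{(m)}\le1/8$, Lemma 3 gives $Ncut\le16J^{(m)}$. Otherwise this holds because $Ncut\le1$. Stable states have share at most $1/2$ for $U^2$, by Theorem 1, and at most $2/3$ for $h$, by Lemma 11 in the Appendix. The first two bounds now follow from (7).

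It remains to find a clipped state with $J_{\lambda_2}\le16\lambda_2$. Choose the sign of $v$ so that $p(v>0)\le1/2$. Put $f=v_+$, and let $q^s$ be $v/s-1$ clipped to $[0,1]$. We integrate over $s>0$ against $2s\,ds$.

If $f(x)>f(y)$, the Cauchy–Schwarz inequality gives

$$(q^s(x)-q^s(y))^2\le(f(x)-f(y))\int_{f(y)}^{f(x)}s^{-2}\,1_{\{s<u<2s\}}\,du .$$

Thus the integral of $\mathcal E(q^s)$ is at most $2\ln2\cdot\mathcal E(f)$, and this is at most $2\ln2\cdot\lambda_2\mathbb Ef^2$ by (1).

Next, $\mathbb EW(q^s)\le\ln2\cdot p(s<f<2s)$, whose integral is $\frac34\ln2\cdot\mathbb Ef^2$.

Finally, the support of $q^s$ has measure at most $1/2$, so $\operatorname{Var}q^s\ge\frac12p(f\ge2s)$. The integral of the right side is $\frac18\mathbb Ef^2$.

Since $\frac{11}4\ln2<2$, some $s$ has $J_{\lambda_2}(q^s)\le16\lambda_2$. □

**Remark 5** The order $\sqrt{\lambda_2}$ cannot be improved, since it is the order of the optimum on a cycle. The guarantee is a property of the cooling path. On a fixed graph and for large $t$, *every* bipartition has a local minimizer of $J_t$ near its indicator function.

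## 4 The inverse problem

If $J^{(0)}\le t_0$, Theorem 4 gives $Ncut=O(\sqrt{t_0})$ for the Gaussian well. The same holds for its multiples, with a different constant. We now show that no other well has this property.

**Theorem 6** *Let $D=\operatorname{Var}$, and let $W$ be a well that is not a multiple of $U^2$. There are $c,\epsilon>0$ with the following property. For every sufficiently small $t_0$ and every slow schedule starting at $t_0$, there is a graph with $ct_0\le\lambda_2\le t_0$, and a run of local minimizers with $J^{(0)}\le t_0$, whose output has*

$$Ncut\ge c\,t_0^{1/2-\epsilon}.$$

The construction repeats one path at many scales. The following lemma, proved in the Appendix, supplies the path.

**Lemma 7** *Let $W$ be a well that is not a multiple of $U^2$. There are positive numbers $c_0,\dots,c_n$ and $M_1,\dots,M_n$ such that*

$$E(u)=\sum_{i=0}^nc_i(u_{i+1}-u_i)^2+\sum_{i=1}^nM_iW(u_i),\qquad u_0=0,\ u_{n+1}=1,$$

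*has a strict local minimizer $s\in(0,1)^n$ at which the second sum is a fraction $\sigma>1/2$ of the total.*

**Proof of Theorem 6.** Scale so that $E(s)=1$, and fix $1/2<\sigma_1<\sigma_2<\sigma$. Choose $\delta<1/4$ so that the box $|u_i-s_i|\le\delta$ lies in $(0,1)^n$ and $s$ is the unique minimizer of $E$ on it. By concavity of $\sqrt W$, there is $c_W>0$ with $W(a)\ge c_Wa^2$ for $a\le1/2$. Let $t_*$ be the minimum of $1/2$ and the numbers $M_i/(c_{i-1}+c_i)$, and assume $t_0<t_*$.

Since $J_t$ is homogeneous in the weights, we use unnormalized degrees. The variance then becomes the degree-weighted sum of squared deviations from the mean.

*One branch.* Given $b>0$ and $t\le t_*$, put $\theta=b/t$. A branch is a path $0,1,\dots,n+1$ with edge weights $bc_i$. Its inner vertices have degrees $\theta M_i$, and its last vertex has degree $1$. If $bc_n\le1$, loops realize these degrees.

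Hold $u_0=0$ and use the denominator $\sum_i degree(i)\,u_i^2$. The objective of the branch is then $bR_\theta$, where

$$R_\theta(u)=\frac{E(u)+W(u_{n+1})/\theta}{u_{n+1}^2+\theta\sum_{i\le n}M_iu_i^2}$$

and $u_{n+1}$ is now a variable. Let $B$ be the box $|u_i-s_i|\le\delta$, $1-\delta\le u_{n+1}\le1$. We have $\min_BR_\theta\le R_\theta(s,1)\le1$. As $\theta\to0$, this forces $u_{n+1}\to1$ at the minimizers. It follows that the minimizers tend to $(s,1)$, the minimum tends to $1$, and the share tends to $\sigma$.

Fix $\theta_0<\min(1/2,\,c_W/2,\,1/(2c_n))$ so small that the following hold for all $\theta\le2\theta_0$:

- $\min_BR_\theta\ge1/2$ and $\theta\sum M_i\le1$;
- every minimizer has share greater than $\sigma_2$;
- no minimizer lies on a face of $B$ other than $u_{n+1}=1$.

*The graph.* Let $\ell$ be the last index with $t_\ell\le t_*$. Then $t_\ell\ge t_*/2$, because $\eta_\ell\le1$. Put

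$$a_j=\theta_0t_0(t_j/t_0)^{\sigma_1}\le\theta_0t_j .$$

For each $j\le\ell$, the intermediate value theorem gives $b_j\in[a_j,2a_j]$ with $b_j\min_BR_{b_j/t_j}=a_j$. Take the branch with parameters $(b_j,t_j)$ for each such $j$. Identify the vertices $0$ of all branches to a root of large degree $L$. Join one further vertex $y$, of degree $1$, to the root by an edge of weight $a_\ell/2$.

*The run.* For $j\le\ell$, let $q_j$ minimize $J_{t_j}$ over the states that lie in $B$ on branch $j$ and in $[0,\delta]$ elsewhere. For $j>\ell$, let it minimize $J_{t_j}$ over the states with $q(y)\ge1-\delta$ that lie in $[0,\delta]$ elsewhere.

Let $L\to\infty$. The minimum values and the denominators stay bounded, so $L\,W(q_j(\text{root}))$ stays bounded and the value at the root tends to $0$. The denominator tends to $\sum_{x\ne\text{root}}degree(x)\,q(x)^2$. Every limit point of $q_j$ therefore minimizes the corresponding problem with the root held at $0$.

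In that problem, the vertices restricted to $[0,\delta]$ add to the numerator at least $c_Wt_j$ times what they add to the denominator. This factor exceeds $a_{\min(j,\ell)}$, so these vertices vanish at a minimizer.

Consequently, for large $L$, no $q_j$ touches an artificial constraint, and each is a local minimizer of $J_{t_j}$. For $j\le\ell$ we have $J^{(j)}\to a_j$, with share greater than $\sigma_2$. For $j>\ell$ we have $q_j\to1_{\{y\}}$ and $J^{(j)}\to a_\ell/2$.

For large $L$, condition (4) holds when $j<\ell$, because

$$a_{j+1}=(1+\eta_j)^{\sigma_1}a_j<(1+\sigma_2\eta_j)a_j .$$

It holds when $j=\ell$, because $a_\ell/2<a_\ell$. It holds when $j>\ell$, because $q_j$ and $q_{j+1}$ are chosen from the same set.

*The output.* The run ends by separating $y$ from the rest. Hence

$$Ncut\ge a_\ell/4\ge\tfrac14\,\theta_0(t_*/2)^{\sigma_1}\,t_0^{1-\sigma_1}.$$

Also $\lambda_2\le J^{(0)}\le t_0$.

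For the lower bound on $\lambda_2$, let $f$ vanish at the root. On branch $j$, each value $f(x)^2$ is at most $b_j^{-1}\sum_ic_i^{-1}$ times the energy of $f$ on that branch. The branch has total degree at most $2$, and $b_j\ge\theta_0t_0$. The edge at $y$ has weight at least $\theta_0t_0/2$. So $f$ has Rayleigh quotient at least $ct_0$. Such functions form a subspace of codimension one, and therefore $\lambda_2\ge ct_0$. □

### 4.1 Illustrative examples

**Example 8** For $W=h$, take $n=1$, $c_0=c_1=1$ and $M_1<1$ in Lemma 7. The point $s=1/2$ is a strict local minimizer, since $E''(1/2)=4-4M_1$. As $M_1\to1$, its share tends to $2\ln2/(1+2\ln2)>0.58$. So the best exponent valid for all runs with the Shannon entropy lies between $1/3$ and $0.42$.

We next consider the objective $H(T|Y)+\beta Z(X,T)$ of [1], with two classes. Write $q(y)$ for the probability of the first class, and put $\bar q=\mathbb Eq$. Up to a positive factor and an additive constant, the objective is

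$$G_\beta(q)=\mathbb Eh(q)-\ln2+\tfrac\beta2\tilde Z(q),\qquad\tilde Z(q)=\frac{\operatorname{Var}q-\mathcal E(q)}{\bar q(1-\bar q)} .$$

An *ascent run* starts from $q\equiv1/2$ and increases $\beta$ from $0$ to $\infty$ in steps of at most $1/2$. At each $\beta$ it moves to a local maximizer, along a continuous path on which $G_\beta$ never falls below its initial value.

**Proposition 9** *For all sufficiently small $\delta>0$ there is a graph on three vertices whose optimal normalized cut is at most $\delta$, but on which every hard limit of an ascent run has $Ncut\ge1/4$.*

**Proof.** Take vertices $a,b,s$ with $p(s)=\delta$ and $p(a)=p(b)=(1-\delta)/2$. Put $w_{ab}=1/8$ and $w_{sa}=\delta^2$, and fill up the degrees with loops. The weight matrix is diagonally dominant. So $\tilde Z\ge0$, and the graph arises from a joint distribution $p(X,Y)$ with one symbol of $X$ for each edge and each vertex. Separating $s$ costs at most $\delta$. Separating $a$ from $b$ costs at least $1/4$.

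Along an ascent run, $G_\beta\ge0$. Moreover $G_\beta/\beta$ is nondecreasing, since $\mathbb Eh(q)\le\ln2$.

Let $\epsilon\le1/100$ and $\delta\le\epsilon^2/2$. If $\bar q\in\{\epsilon,1-\epsilon\}$, then $\operatorname{Var}q\le\delta+2\epsilon^2/(1-\delta)$. Hence $\tilde Z\le3\epsilon$, and

$$G_\beta(q)\le h(\epsilon)-\ln2+\tfrac32\beta\epsilon. \tag{8}$$

For $\epsilon=1/100$ and $\beta\le5$ the right side is negative. So $\bar q$ stays in $(0.01,0.99)$ while $\beta\le5$.

We claim that the states reached for $3\le\beta\le5$ have $\tilde Z\ge z_0$, where $z_0>0$ is independent of small $\delta$. Otherwise $\tilde Z\to0$ along a sequence with $\delta\to0$, and $G_\beta\ge0$ forces $q(a),q(b)\to1/2$. The second derivative of $G_\beta$ in the direction $1_{\{a\}}-1_{\{b\}}$ is then $2\beta-4+o(1)>0$. This is impossible at a local maximizer.

The steps that start in $[3,4]$ have total length at least $1/2$, so together they raise $G_\beta$ by at least $z_0/4$. Therefore $G_\beta/\beta\ge z_0/20$ for all $\beta>4$ in the run. Fix $\epsilon<\min(1/100,z_0/30)$. By (8), $\bar q$ stays in $(\epsilon,1-\epsilon)$ forever. Since $\delta<\epsilon$, a hard limit separates $a$ from $b$. □

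The entropy term in [1] keeps the two classes comparable in size. Dividing by the variance, as in (3), removes this bias.

## 5 Application to the normalized N-cut

For $N$ classes, a state is a tuple $q=(q^1,\dots,q^N)$ of nonzero functions $Y\to[0,1]$ with disjoint supports. Thus each vertex carries a label and a confidence, and the label can change when the confidence is zero. We minimize

$$J_t(q)=\frac1N\sum_{i=1}^N\frac{\mathcal E(q^i)+t\,\mathbb EU(q^i)^2}{\mathbb E(q^i)^2}. \tag{9}$$

At $t=0$ this is a Dirichlet partition problem, of the kind studied in [18]. A tuple is stable if each $q^i$ is stable for its own summand. Local minimizers of (9) are stable, and runs are defined by (4) as before.

At $t=1$, put $A_i=\{q^i>1/2\}$, or take the support of $q^i$ if this set is empty. The output is obtained by adding all remaining vertices to the set $A_i$ of largest degree.

In this version $t_0$ may be arbitrarily small, and no search over initial states is needed.

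**Theorem 10** *There is an absolute constant $C$ such that every run for (9) with a slow schedule outputs exactly $N$ nonempty classes, with*

$$Ncut\le C\sqrt{J^{(0)}}.$$

*In particular, let $f_1,\dots,f_N$ be nonzero, disjointly supported functions with average Rayleigh quotient $\rho$. Suppose that $t_0\le\rho/\ln(1/\min p)$, and that the run starts by descent from $q^i=|f_i|/\max|f_i|$. Then $Ncut\le C\sqrt{2\rho}$.*

**Proof.** We first bound the share when $t$ is small. Consider one stable class $q$, with value $J$. Apply Proposition 2 with $D=\mathbb Eq^2$ and $\varphi(a)=-a\ln a$. The variance of $\varphi'$ on $[0,a]$ equals $1$.

Put $A=\int_0^a\varphi'^2$ and $B=\int_a^1\varphi'^2$. By the Cauchy–Schwarz inequality, $A\ge\varphi^2/a$ and $B\ge\varphi^2/(1-a)$. We have

$$K=A\,U\,(U+(1-a)U')+B\,U\,(U-aU')+(1-U'^2)\varphi^2 .$$

The coefficients of $A$ and $B$ are nonnegative, because $U$ is concave. Inserting the lower bounds gives

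$$K\ge\varphi^2\Big[1+\Big(\frac Ua-U'\Big)\Big(\frac U{1-a}+U'\Big)\Big]\ge\varphi^2 .$$

So $t\,\mathbb E\varphi(q)^2\le J\,\mathbb Eq^2$. By (2) and the Cauchy–Schwarz inequality,

$$\frac{t\,\mathbb EU(q)^2}{\mathbb Eq^2}\le\frac{2t\,\mathbb E[q\,\varphi(q)]}{\mathbb Eq^2}\le2\sqrt{tJ}.$$

By Theorem 1 the left side is also at most $J/2$. Both bounds are concave in $J$, so they survive averaging over the classes. Thus (7) holds with $\sigma=1/2$, and in addition

$$J^{(j+1)}\le J^{(j)}+2\eta_j\sqrt{t_jJ^{(j)}}\le\big(\sqrt{J^{(j)}}+\eta_j\sqrt{t_j}\big)^2 .$$

Since $\eta_j\le1$, we have $\eta_j\sqrt{t_j}\le\frac52(\sqrt{t_{j+1}}-\sqrt{t_j})$. Summing gives

$$\sqrt{J^{(j)}}\le\sqrt{J^{(0)}}+\tfrac52\sqrt{t_j}.$$

We may assume $J^{(0)}<1$. Let $j$ be the first index with $t_j\ge J^{(0)}$. Either $j=0$ or $t_j\le2J^{(0)}$. In both cases $J^{(j)}/\sqrt{t_j}\le21\sqrt{J^{(0)}}$. Now (7) gives $J^{(m)}\le32\sqrt{J^{(0)}}$.

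The ratio $links(A_i,Y\setminus A_i)/degree(A_i)$ is at most $32$ times the $i$th summand of (9). This follows from Lemma 3 if the summand is at most $1/8$, and it is trivial otherwise. After the set of largest degree is enlarged, its ratio is at most the sum of the other ratios. So $Ncut\le64J^{(m)}$.

For the last assertion, let $q$ be a class with $\max q=1$. By (2) and Jensen's inequality,

$$\frac{\mathbb EU(q)^2}{\mathbb Eq^2}\le\frac{\mathbb E[q^2\ln(1/q^2)]}{\mathbb Eq^2}\le\ln\frac1{\mathbb Eq^2}\le\ln\frac1{\min p}.$$

Hence $J^{(0)}\le2\rho$. □

For $N=2$ we can take $f_1=v_+$ and $f_2=v_-$. By (1), annealing from the unclipped eigenvector then gives $Ncut=O(\sqrt{\lambda_2})$.

For general $N$, Lee, Oveis Gharan and Trevisan [6] construct $N$ disjointly supported functions whose Rayleigh quotients are $O(N^6\lambda_N)$; see also [19, Theorem 1.11]. Annealing from these gives $Ncut=O(N^3\sqrt{\lambda_N})$.

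## 6 Conclusions

With a Gaussian well and a scale-free normalization, slow annealing attains Cheeger's bound on every connected graph. The reason is that a local minimum can never hold more energy in the well than in the gradient. Among wells with a concave square root, the Gaussian well is the only one that gives this guarantee for all runs.

Three limitations remain. The runs in Theorem 6 jump, and we do not know whether another well attains the exponent $1/2$ along continuous branches. For $N>2$ the initial disjoint supports come from [6], rather than from annealing the eigenspace itself. Finally, we bound the number of temperatures but not the cost of each local search.

## 7 Appendix

**Proof of Proposition 2.** Put $J=J_t(q)$ and $Q=\mathcal E-JD$. The function

$$f\mapsto Q(f)+t\,\mathbb EW(f)=D(f)\,(J_t(f)-J)$$

vanishes at $q$. In the coordinates with $0<q(y)<1$, it has zero gradient and positive semidefinite Hessian at $q$. The vectors $g(q)$ and $\varphi(q)$ vanish in all other coordinates. Hence

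$$Q(q)+t\,\mathbb EW(q)=0,$$

$$Q(q,g(q))+\tfrac t2\,\mathbb E[gW'(q)]=0,$$

$$Q(\varphi(q))+\tfrac t2\,\mathbb E[\varphi^2W''(q)]\ge0,$$

where the last two integrands are read as $0$ at the endpoints. Multiply the first relation by $\kappa$, add the second and subtract the third. This gives

$$t\,\mathbb EK(q)\le-\big[\kappa Q(q)+Q(q,g(q))-Q(\varphi(q))\big]. \tag{10}$$

In the bracket, a pair of vertices with values $a$ and $b$ contributes $w_{xy}-Jd_{xy}$ times

$$\kappa(a-b)^2+(a-b)(g(a)-g(b))-(\varphi(a)-\varphi(b))^2=(a-b)\int_b^a\varphi'^2-\Big(\int_b^a\varphi'\Big)^2 .$$

A term $d_xq(x)^2$ contributes $-Jd_x$ times the same expression with $b=0$. This expression is $(a-b)^2$ times the variance of $\varphi'$ between $b$ and $a$. So the terms of $\mathcal E$ contribute a nonnegative amount to the bracket, and those of $D$ contribute at least $-\Lambda JD(q)$. Now (6) follows from (10). □

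**Lemma 11** *For $W=h$, every stable state has share at most $2/3$.*

**Proof.** Take $\varphi(a)=a(1-a)$ in Proposition 2. Then $\kappa=\Lambda=1/3$ and $g=\frac23\varphi\varphi'$. Since $h''=-1/\varphi$,

$$K=\tfrac13h+\tfrac13\varphi\varphi'h'+\tfrac12\varphi .$$

By (6) it suffices to prove $K\ge h/2$, that is, $3+2\varphi'h'\ge h/\varphi$. Put $x=1-2a$. Then

$$3+2\varphi'h'=3+\sum_{n\ge1}\frac{4x^{2n}}{2n-1},\qquad\frac h\varphi=\sum_{n\ge0}4e_nx^{2n},\qquad e_n=\sum_{j>n}\frac1{2j(2j-1)} .$$

Here $4e_0=4\ln2<3$, and $4e_n\le1/n$ for $n\ge1$. The inequality holds coefficient by coefficient. □

**Proof of Lemma 7.** Put $V=\sqrt W$. We describe a path by its flux $\nu$ and its mass density $\mu$, both as functions of the level $s\in(0,1)$. The standard transition profile has $\nu=V$ and $\mu=1/V$. We perturb this profile, truncate it and then discretize it.

*Step 1: a perturbation.* Let $r$ be continuous with compact support in $(0,1)$, and suppose $\int W'r=0$. Then $\zeta(s)=\frac12\int_0^sW'r$ also has compact support. Let $\Gamma$ be an antiderivative of $V'^2$. Integration by parts gives

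$$L_1(r):=\int(Wr-\zeta)=\int\big(W+\tfrac12sW'\big)r,$$

$$L_2(r):=\int(2V'^2\zeta+WW''r)=\int(WW''-\Gamma W')\,r .$$

We claim that some $r$ makes both numbers positive. If not, the image of $(L_1,L_2)$ is a subspace of $\mathbb R^2$ that misses the open positive quadrant. Then there are $\alpha,\beta\ge0$, not both zero, and a real $\gamma$ such that

$$\alpha\big(W+\tfrac12sW'\big)+\beta(WW''-\Gamma W')=\gamma W' .$$

Put $k=2\gamma-\alpha s+2\beta\Gamma-2\beta VV'$, so that $k'=-(\alpha+2\beta VV'')$. After division by $V$, the identity above becomes $(Vk)'=0$. So $k=k_0/V$ for a constant $k_0$, and

$$\alpha+2\beta VV''=k_0V'/V^2 .$$

By concavity, the left side is at most $\alpha$. But $V'/V^2$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Hence $k_0=0$.

If $\beta=0$ then $\alpha=0$, and if $\alpha=0$ then $V$ is linear. Both cases are impossible, so $VV''=-c^2$ for some $c>0$. In the coordinate $z=-V'/c$ this equation gives $ds=V\,dz/c$ and $dV/dz=-zV$. Thus $V$ is proportional to $e^{-z^2/2}$. Since $V$ vanishes at both ends, $z$ ranges over all of $\mathbb R$, and so $V=cU$. This contradicts the hypothesis and proves the claim.

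*Step 2: a stable profile.* Fix such an $r$, and a compact interval $S\subset(0,1)$ containing the supports of $r$ and $\zeta$. Let $a>0$ be so small that $S\subset[a,1-a]$. On $[a,1-a]$ put

$$\nu=V+\epsilon\zeta,\qquad\mu=1/V+\epsilon r .$$

Outside this interval, put $\mu=0$ and extend $\nu$ continuously by constants. Then $2\nu'=W'\mu$. For $\psi\in H^1_0(0,1)$ define

$$Q_\epsilon(\psi)=2\int\nu\psi'^2+\int W''\mu\psi^2 .$$

Integration by parts gives

$$Q_0(\psi)=2\int_a^{1-a}V^3\big((\psi/V)'\big)^2+2\big[V'\psi^2\big]_a^{1-a}+2V(a)\int_0^a\psi'^2+2V(1-a)\int_{1-a}^1\psi'^2 .$$

We have $\int_0^a\psi'^2\ge\psi(a)^2/a$ and $V(a)/a\ge V'(a)$, and similar inequalities hold at $1-a$. So the last three terms have a nonnegative sum.

On $S$, write $\psi=V(b+\xi)$, with $b$ constant and $\xi$ of mean zero. Then $Q_0(\psi)\ge c'\int_S\xi'^2$. The form $(Q_\epsilon-Q_0)/\epsilon$ depends only on the restriction to $S$, and its value at $V$ is $L_2>0$. By the Poincaré and Cauchy–Schwarz inequalities, its value at $\psi$ is at least

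$$\tfrac12L_2b^2-C'\int_S\xi'^2 .$$

The constants $c'$ and $C'$ do not depend on $a$. Fix $\epsilon>0$ so small that $Q_\epsilon\ge0$ and that $\nu$ and $\mu$ are positive on $[a,1-a]$. Next choose $a$ so small that

$$\int W\mu-\int\nu=\epsilon L_1-a\,(V(a)+V(1-a))>0 .$$

Finally, add a small constant $\tau>0$ to $\nu$. The last difference stays positive, the equation $2\nu'=W'\mu$ still holds, and now $Q_\epsilon(\psi)\ge2\tau\int\psi'^2$.

*Step 3: discretization.* Take points $a=s_1<\dots<s_n=1-a$ with equal spacing $\Delta$, and put $s_0=0$ and $s_{n+1}=1$. Define

$$M_i=\mu(s_i)\Delta,\qquad\nu_0=\nu(0),\qquad\nu_i=\nu_{i-1}+\tfrac12M_iW'(s_i),\qquad c_i=\frac{\nu_i}{s_{i+1}-s_i}.$$

By construction, $(s_1,\dots,s_n)$ is a critical point of $E$. As $n\to\infty$, the step function with values $\nu_i$ converges uniformly to $\nu$. So the $c_i$ are eventually positive, and the two sums in $E(s)$ converge to $\int\nu$ and $\int W\mu$.

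Identify a variation with its piecewise linear interpolant $\psi$. The Hessian of $E$ at $s$ is

$$2\sum_i\nu_i\int_{s_i}^{s_{i+1}}\psi'^2+\sum_iM_iW''(s_i)\psi(s_i)^2=Q_\epsilon(\psi)+o(1)\int\psi'^2 .$$

The error is uniform in $\psi$, because $|\psi(s)-\psi(s')|^2\le|s-s'|\int\psi'^2$. For large $n$ the Hessian is therefore positive definite, and the second sum in $E(s)$ exceeds the first. □
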